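# How Many Trees Can a Greedy Forest Afford? A Sharp Threshold for Exploration by Bagging with Logged and Online Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to make decisions with a random forest is to fit it to all logged and online data and play the action with the highest prediction. *Does the randomness of bagging explore enough for this to work?* We show that the answer has a sharp threshold in the number of trees.

Consider an honest online forest of $B$ bootstrap trees, Lipschitz rewards on $[0,1]^d$, and $T$ online rounds. Apart from $\mathrm{polylog}(T)$ initial plays, the algorithm is purely greedy. If $B\le d+1$, its regret is $O(T^{(d+1)/(d+2)})$, which is minimax optimal with no logarithmic factor. If $B\ge d+2$, its worst-case regret is $T^{1-1/B}e^{\Theta(\sqrt{\log T})}$. We determine the regret for every log size and extend the threshold to subsampling and to margin conditions. The upper bounds allow data-driven splits and an unknown, adaptive logging policy.

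## 1 Introduction

Forests are a standard tool for estimating individual treatment effects from logs [27]. Ye, Lin, Xie and Lui [28] proposed to keep updating such a forest while it makes online decisions. They add random exploration at a decreasing rate and state a sublinear regret bound. A forest, however, is already random, because each tree sees a resampled data set. We ask: *when is this randomness enough to learn at the optimal rate, and how much does a log help?*

**Example 1.** A company chooses between two ad placements for $T$ arriving users. The click probabilities are unknown Lipschitz functions of $d=3$ user features. The company may also hold $N$ records from a past randomized trial. The best possible worst-case regret is of order $T(N+T)^{-1/5}$. Consider three strategies.

**Offline causal inference.** *Fit the log and commit to the fitted policy.* The best regret is of order $TN^{-1/5}$, which is linear in $T$.

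**$\epsilon$-decreasing forest [28].** *Refit a forest online and occasionally play a random action.* The stated regret exponent exceeds $1-0.07/d$. Here that is above $0.97$, while the optimal exponent is $0.8$.

**Greedy forest (this paper).** *Update a forest online, redraw its bootstrap weights for each user, and play the best prediction.* Table 1 gives the result.

| Trees $B$ | $1,2,3,4$ | $5$ | $10$ | $100$ |
|---|---|---|---|---|
| Regret | $\Theta(T^{0.8})$ | $T^{0.8}e^{\Theta(\sqrt{\log T})}$ | $T^{0.9+o(1)}$ | $T^{0.99+o(1)}$ |

*Table 1: Worst-case regret of the greedy dyadic forest in Example 1, with no log.*

The following heuristic explains the threshold. A node underestimates the best action by $z$ standard errors with probability about $e^{-z^2/2}$. An average of $B$ resamples undoes this error with probability about $e^{-Bz^2/2}$. Now take a resolution at which $n$ plays are needed to refine all nodes. A fraction $(n/T)^{1/B}$ of those nodes is never refined, and a user in such a node costs about $n^{-1/(d+2)}$. The product is largest at the finest resolution exactly when $B<d+2$.

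Our contributions are:

- **Optimal regret from bagging.** Below the threshold, the greedy forest attains the minimax regret up to a constant, for every log size. It uses no exploration rate, confidence bonus, prior or pseudo-rewards. We know of no earlier regret bound for exploration by bagging in nonparametric contextual bandits.
- **A sharp threshold.** At and above the threshold, we prove upper and lower bounds that agree in the exponent and in the order of the subpolynomial correction.
- **The value of logged data.** Let $N^{-\rho}$ be the offline learning rate, and let $1\le N\le T$. Online data reduce the offline regret $TN^{-\rho}$ by the factor $(N/T)^{\min\{\rho,1/B\}}$, up to subpolynomial terms. A large greedy forest therefore gains almost nothing from online feedback in the worst case.

## 2 Model & Problem Formulation

There are $K\ge2$ actions. Each context is drawn from an unknown distribution $F$ on $\mathcal X$, independently of the past. Action $a$ in context $x$ yields an outcome in $[0,1]$ with law $P_{x,a}$ and mean $\mu(x,a)$.

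### 2.1 Model of Logged Data

The log is a sequence of $I\ge0$ records $(x_i,a_i,y_i)$, in the order of collection. The logging policy is unknown and may depend on earlier records.

**Assumption 1 (Ignorability and overlap).** Given the past, $x_i$ and $a_i$, the outcome $y_i$ has law $P_{x_i,a_i}$. Given the past and $x_i$, every action has probability at least $\kappa\ge0$.

We call $N=\kappa I$ an *effective size* of the log. The value $\kappa=0$ is allowed, so a log without overlap is covered with $N=0$.

### 2.2 Model of Online Decision Environment

In round $t=1,\dots,T$, with $T\ge3$, the decision maker sees $x_t$, plays $a_t$, and observes $y_t\sim P_{x_t,a_t}$. Resampling constant outcomes produces no randomness, so we require some noise.

**Assumption 2 (Noise).** Every $P_{x,a}$ has variance at least $\sigma^2>0$.

The laws are otherwise arbitrary. In particular, their variances may differ across actions and contexts.

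### 2.3 Online Decision Problems

Let $a_t^*$ be the smallest maximizer of $\mu(x_t,\cdot)$. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\big[\mu(x_t,a_t^*)-\mu(x_t,a_t)\big],$$
where the expectation also covers the log. The problem is *context-independent* if $\mathcal X$ is a single point, and *contextual* otherwise.

Let $\Gamma_\delta$ be the set of contexts at which the two largest of the $K$ means differ by at most $\delta$. Thus $\Gamma_1=\mathcal X$. We also write
$$\ell=\max\Big\{0,\ \log\frac{T}{N\vee1}\Big\}.$$

## 3 General Algorithmic Framework

### 3.1 Algorithmic Framework

Each action has $B$ trees. A node is a nonempty measurable subset of $\mathcal X$. A node of *depth* $j$ has capacity $4^j$, and it is *full* when it holds that many records. Let $j_0$ be the least integer with $4^{j_0}\ge\log^3T$. Each tree starts from a partition of $\mathcal X$ into empty leaves of depth $j_0$.

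Fix a weight variable $W\ge0$ with mean $1$, variance $\nu>0$, and $\mathbb Ee^{\tau W}<\infty$ for some $\tau>0$. A *resampled value* of a full node with outcomes $y_1,\dots,y_m$ is
$$\hat y=\frac{\sum_kW_ky_k}{\sum_kW_k},$$
where the $W_k$ are fresh independent copies of $W$. If all weights vanish, $\hat y$ is the unweighted mean.

> **Algorithm 1: Greedy Forest**
>
> **update**$(x,a,y)$: In each tree of action $a$, store the record in the leaf containing $x$. If this leaf has depth $j$ and is now full, partition it into one or more empty leaves of depth $j+1$.
>
> **play**$(x)$: Each tree reports a resampled value of its deepest full node containing $x$, or $+\infty$ if there is none. The *score* of an action is the average of its $B$ reports. Return the action with the highest score, breaking ties by smallest index.
>
> Call **update** on the logged records in order. Then call **play** and **update** in each online round.

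The splitting rule may be randomized, may differ between trees, and may use all data processed so far, including outcomes. The trees are honest in the sense that a node's region is fixed before its own records arrive.

A round is *forced* if some score is $+\infty$. Under Assumption 3 below, there are only $\mathrm{polylog}(T)$ forced rounds.

The behavior of the algorithm is governed by the ratio
$$r=B/\nu .$$
For the Poisson bootstrap and the Bayesian bootstrap, $r=B$. If each tree keeps each record independently with probability $f$, then $r=Bf/(1-f)$.

### 3.2 Regret Analysis Framework

**Assumption 3 (Regular forest).** There are constants $D\ge0$, $0\le\alpha<D+1$, $L$ and $c_0$ such that the following hold almost surely.

1. On a depth-$j$ node of a tree of action $a$, the function $\mu(\cdot,a)$ varies by at most $L2^{-j}$.
2. A depth-$i$ node meets at most $c_02^{D\max\{j-i,0\}}$ depth-$j$ nodes of any one tree.
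3. $F(\Gamma_\delta)\le c_0\delta^\alpha$ for all $\delta>0$. For $\delta\ge2^{-j}$, each tree has at most $c_0\delta^\alpha2^{Dj}$ depth-$j$ nodes that meet $\Gamma_\delta$.

Here $D$ is the dimension seen by the forest and $\alpha$ is a margin exponent. For $\alpha=0$, the third condition only bounds the number of nodes. Section 5 verifies the assumption for concrete splitting rules.

**Theorem 1 (General upper bound).** *Suppose Assumptions 1–3 hold, and let $\rho=(1+\alpha)/(D+2)$. Then Algorithm 1 satisfies*
$$R(T)\le\begin{cases}C\,T(N+T)^{-\rho},& r<1/\rho,\\[2pt] C\,T(N+T)^{-\rho}\exp\{(\rho-1/r)\ell+C\sqrt\ell\},& r\ge1/\rho.\end{cases}$$
*The constant $C$ depends only on $K,B,D,\alpha,L,c_0,\sigma$ and the law of $W$.*

The threshold is thus the reciprocal of the learning exponent. The algorithm does not need to know $L$, $\sigma$, $\alpha$, $F$ or the propensities.

All proofs are in the appendix. The main difficulty is to bound how long the optimal action stays at a coarse depth. We sort nodes by how unlucky their outcomes were. We then compare the frequency of each grade of bad luck with the time that resampling needs to undo it. Both exponents must be exact, since losing a constant factor in either would move the threshold.

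## 4 Case Study I: Context-independent Decision

When $\mathcal X$ is a point, each tree is a chain of batches. Assumption 3 holds with $D=\alpha=0$.

**Theorem 2 (Threshold without contexts).** *Let $K=2$. Consider Bernoulli outcomes with means in $[1/4,3/4]$ and logs of effective size $N$.*

*(i) Every algorithm has worst-case regret at least $cT(N+T)^{-1/2}$. Algorithm 1 attains this order if $r<2$.*

*(ii) If $r\ge2$, the worst-case regret of Algorithm 1 is*
$$T(N+T)^{-1/2}\exp\{(1/2-1/r)\ell+O(1+\sqrt\ell)\}.$$

*When $N=0$, the lower bounds hold with an empty log.*

Without a log, one bootstrap replicate therefore gives regret $O(\sqrt T)$. The average of three gives $T^{2/3+o(1)}$ in the worst case.

## 5 Case Study II: Contextual Decision

### 5.1 Data-driven Splits

Let $\mathcal X=[0,1]^d$ with the sup norm, and let each $\mu(\cdot,a)$ be $\beta$-Hölder with constant $L$, where $0<\beta\le1$. A *box rule* is any splitting rule whose depth-$j$ nodes are boxes with all sides in $[\frac142^{-j/\beta},2^{-j/\beta}]$. For example, one may repeatedly choose the best CART cut within the middle half of a side that is still too long.

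Every box rule satisfies Assumption 3 with $D=d/\beta$, $\alpha=0$ and $c_0=12^d$, for every $F$. The first condition is Hölder continuity, and the other two follow by comparing volumes.

Suppose in addition that $F$ has a density bounded below and that $F(\Gamma_\delta)=O(\delta^\alpha)$ for some $\alpha<D+1$. Then the assumption holds with this $\alpha$. Indeed, for $\delta\ge2^{-j}$, a depth-$j$ node meeting $\Gamma_\delta$ lies inside $\Gamma_{(1+2L)\delta}$ and has mass at least $c2^{-Dj}$.

### 5.2 The Threshold Is Sharp

Now take $\beta=1$. The *dyadic forest* uses the dyadic cubes of side $2^{-j}$ as its depth-$j$ nodes.

**Theorem 3 (Threshold with contexts).** *Let $K=2$, $d\ge1$, $\alpha\in[0,1]$ and $\rho=(1+\alpha)/(d+2)$. Consider the instances with uniform contexts, Bernoulli outcomes with $1$-Lipschitz means in $[1/4,3/4]$, logs of effective size $N$, and $F(\Gamma_\delta)\le c_1\delta^\alpha$ for all $\delta$. Here $c_1$ is a sufficiently large constant depending on $d$.*

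*(i) Every algorithm has worst-case regret at least $cT(N+T)^{-\rho}$. If $r<1/\rho$, Algorithm 1 attains this order with any box rule.*

*(ii) If $r\ge1/\rho$, the worst-case regret $R^{\max}$ of the dyadic forest satisfies*
$$c\,e^{c\sqrt\ell}\ \le\ \frac{R^{\max}}{T(N+T)^{-\rho}\,e^{(\rho-1/r)\ell}}\ \le\ C\,e^{C\sqrt\ell}.$$

*When $N=0$, the lower bounds hold with an empty log.*

When $T/(N\vee1)\to\infty$, the dyadic forest is therefore optimal up to a constant **if and only if** $r<(d+2)/(1+\alpha)$. For the bootstrap with $\alpha=0$, this means $B\le d+1$. A margin condition lowers the threshold. A log of size comparable to $T$ makes every fixed number of trees optimal.

A large forest can also be repaired by subsampling more aggressively. For $\alpha=0$, it suffices that $Bf/(1-f)<d+2$.

Without a log, the regret exponent is the same for all box rules.

**Corollary 1 (Every box rule).** *Let $K=2$ and let the log be empty. Consider all context distributions on $[0,1]^d$ and all Bernoulli outcomes with $1$-Lipschitz means in $[1/4,3/4]$. For every box rule, the worst-case regret of Algorithm 1 is*
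$$T^{\,1-1/\max\{r,\,d+2\}+o(1)}.$$

## 6 Related Works

**Forest bandits.** Our starting point is the multi-action forest of Ye et al. [28], which builds on the i.i.d. theory of Wager and Athey [27]. Our trees differ from theirs: they grow online, and each action has its own depth. Node sizes that increase with depth are borrowed from online forests [7] and adaptive binning [21, 25]. Other tree-based bandit algorithms appear in [8, 12]. Deng et al. [6] prove a Bayesian regret bound for idealized posterior sampling with additive regression trees, and a companion frequentist bound that is minimax up to logarithms. Their exploration comes from a Bayesian posterior.

**Exploration by resampling.** Bootstrap exploration was proposed in [9], used with decision trees in [10], and found competitive in experiments [5]. Poisson weights come from online bagging [20]. Kveton et al. [18] show that the plain bootstrap can have linear regret, which is why we need initial plays. They repair it with pseudo-rewards and prove a bound without contexts. Subsampling algorithms with guarantees for multi-armed bandits appear in [2, 4]. Li et al. [19] argue that the randomness of fitting boosted trees can itself supply exploration. Purely greedy algorithms succeed in linear models with diverse contexts [3, 17] but typically fail in Lipschitz models [26].

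**Too little exploration.** Honda and Takemura [15] show that some priors give Thompson sampling polynomial regret. Fan and Glynn [11] show that underestimating the noise variance gives polynomial regret in multi-armed bandits, with an exponent set by the variance ratio. The lower bound in Theorem 2(ii) is the bootstrap form of that effect. Our upper bound uses the device of dividing by the probability of optimism, due to Agrawal and Goyal [1]. The new results are the matching upper bounds for bagged forests, the dimension-dependent threshold, and the behavior at the threshold.

**Minimax rates and logs.** The minimax rates are known: see [21, 22] without logs and [14] with them. We include a short proof for our classes. Warm starts from logs are also studied in [23, 24, 28], and biased logs in [16].

## 7 Conclusions

Bagging explores enough for minimax-optimal decisions as long as the forest does not average away too much of its own noise. For Lipschitz rewards and the bootstrap, the limit is $d+1$ trees. Beyond it, the number of trees determines the regret exponent.

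Our results concern honest online trees whose weights are redrawn in every round. They do not cover Breiman's batch algorithm or the subsampled trees of [28]. The box sizes use the smoothness exponent, and we do not show that a splitting rule can discover a low dimension $D$. The statements are worst-case rates, and we report no experiments.

## Appendix A: Proofs

Throughout, $c$ and $C$ are positive constants that depend only on the parameters listed in Theorem 1. Put $n_j=2^{(D+2)j}$, so that $2^{-(1+\alpha)j}=n_j^{-\rho}$. For the analysis, every full node draws a resampled value in every round. We write $\mathbb P^*$ for probability over the weights alone.

A node's region is fixed at a stopping time, and whether a record enters the node is decided before its outcome is seen. Condition on the history when a depth-$j$ node of action $a$ is created. Its $m=4^j$ outcomes then have the form $y_k=\mu_k+\eta_k$, where:

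- each $\mu_k$ is a value of $\mu(\cdot,a)$ on the node;
- the $\eta_k$ are martingale differences, with $|\eta_k|\le1$ and conditional variances in $[\sigma^2,1/4]$.

If the node never fills, we pad this sequence with fictitious records. We write $\bar y$ for the mean of the outcomes and $s^2=\frac1m\sum_k(y_k-\bar y)^2$.

We use Freedman's inequality [13] in the following form. If $S$ is a sum of martingale differences bounded by $1$, and $V$ is the sum of their conditional variances, then
$$\mathbb P(-S\ge x,\ V\le v)\le\exp\Big\{-\frac{x^2}{2(v+x/3)}\Big\}.$$

### A.1 A Single Node

**Lemma 1 (Resampling).** *Fix outcomes $y_1,\dots,y_m\in[0,1]$.*

*(a) For all $u\ge0$, $\ \mathbb P^*(|\hat y-\bar y|>u/\sqrt m)\le Ce^{-cu^2}$.*

*Now fix $\xi>0$, let $m$ be sufficiently large, and let $0\le z\le2m^{1/6}$.*

*(b) If $s\ge\sigma/2$, then $\mathbb P^*(\hat y\ge\bar y+zs/\sqrt m)\ge\exp\{-z^2/(2\nu)-C(z+1)\}$.*

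*(c) The average of $B$ independent resampled values is at least $\bar y+(z/2+\xi)/\sqrt m$ with probability at most $Ce^{-rz^2/2}$.*

**Proof.** Let $X=m^{-1/2}\sum_k(W_k-1)(y_k-\bar y)$ and $\bar w=\frac1m\sum_kW_k$. When $\bar w>0$, we have $\sqrt m(\hat y-\bar y)=X/\bar w$. For $0\le u\le\sqrt m$, Bernstein's inequality gives
$$\mathbb P^*(|X|>u)+\mathbb P^*(|\bar w-1|>u/\sqrt m)\le4e^{-cu^2}.\tag{1}$$
This proves (a), because only $u\le\sqrt m$ matters and $\mathbb P^*(\bar w<1/2)\le4e^{-cm}$.

Expanding the cumulant generating function of $W$ gives, for $|\tau|\le c\sqrt m$,
$$\log\mathbb E^*e^{\tau X}=\nu s^2\tau^2/2+O(|\tau|^3/\sqrt m).\tag{2}$$
The error is $O(1)$ when $\tau=O(m^{1/6})$.

For (b), tilt the law of the weights by $e^{\tau X}$. By (2) at $\tau$ and $\tau\pm1$, the tilted expectations of $e^{\pm(X-\nu s^2\tau)}$ are bounded. So for some constant $A$, the event $|X-\nu s^2\tau|\le A$ has tilted probability at least $1/2$. Choose $\tau$ with $\nu s^2\tau=(z+1)s+A$. Undoing the tilt gives
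$$\mathbb P^*(X\ge(z+1)s)\ge c\,e^{-\nu s^2\tau^2/2-A\tau}\ge e^{-z^2/(2\nu)-C(z+1)}.$$
This is at least $e^{-Cm^{1/3}}$. By (1), the event $\bar w>1+1/(z+1)$ has probability at most $4e^{-cm^{2/3}}$, which is negligible in comparison. Outside that event, $X\ge(z+1)s$ implies $\bar w>0$ and $X/\bar w\ge zs$.

For (c), by (1) we have $|X|\le m^{1/5}$ and $|\bar w-1|\le m^{-3/10}$ in all $B$ copies, except with probability $Ce^{-cm^{2/5}}\le Ce^{-rz^2/2}$. On this event, $|X/\bar w-X|<\xi$ in every copy. Since $s\le1/2$, Chernoff's bound with $\tau=2z/\nu$ and (2) show that the average of the $B$ copies of $X$ is at least $z/2$ with probability at most $Ce^{-Bz^2/(2\nu)}$. ∎

Let $Q$ be a full node of action $a$ with $m$ records, and let $\mu^+=\sup_{x\in Q}\mu(x,a)$. Define its *deficit* by
$$Z_Q=\frac{\max\{0,\ \sqrt m(\mu^+-\bar y)+2B\}}{s}$$
if $s\ge\sigma/2$, and by $Z_Q=\infty$ otherwise.

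**Lemma 2 (Unlucky nodes).** *Let $m$ be sufficiently large and $0\le z\le2m^{1/6}$. Given the history at its creation, $Q$ becomes full with $Z_Q\ge z$ with probability at most*
$$q(z):=\exp\{-z^2/2+C(z+1)\}.$$

**Proof.** We may assume that $z$ exceeds a large constant. Let $S=\sum_k\eta_k$, and let $V\in[\sigma^2m,m/4]$ be the sum of the conditional variances. By Azuma's inequality, except with probability $3e^{-z^2/2}$,
$$|S|\le z\sqrt m\qquad\text{and}\qquad\sum_k\eta_k^2\ge V-z\sqrt m .$$
The empirical standard deviation is a seminorm, and that of $(\mu_k)$ is at most $L/\sqrt m$. So on this event,
$$s\ge\sqrt{V/m}-Cz/\sqrt m\ge\sigma/2.$$
Also $\sqrt m(\mu^+-\bar y)\le L-S/\sqrt m$. Since $z^2/\sqrt m$ is bounded, $Z_Q\ge z$ then implies $-S\ge u\sqrt V$, where $u=z-C\ge1$.

Cover the range of $V$ by $O(u)$ intervals $[v,(1+1/u)v]$. On each interval, Freedman's inequality bounds the probability by
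$$\exp\Big\{-\frac{u^2}{2(1+1/u+u/(3\sqrt v))}\Big\}\le\exp\Big\{-\frac{u^2}2+\frac u2+\frac{u^3}{6\sqrt v}\Big\}.$$
The last term in the exponent is bounded. Summing over the intervals proves the lemma. ∎

Let $G_{t,j}$ be $2^j$ times the largest error $|\hat y-\mu(x_t,a)|$ in round $t$. The maximum is over all actions $a$ and all their full nodes of depth at least $j$ that contain $x_t$. It is $0$ if there is no such node.

**Lemma 3 (Errors).** *For all $u\ge0$, $\ \mathbb P(G_{t,j}>u\mid x_t)\le Ce^{-cu^2}$.*

**Proof.** The context $x_t$ is independent of the past, so fix its value. In a given tree, the depth-$i$ node containing it is created at a stopping time. By Azuma's inequality, Assumption 3(1) and Lemma 1(a), this node is full with error above $u2^{-j}$ with probability at most $C\exp(-cu^24^{i-j})$. For $u\ge1$, sum over $i\ge j$ and over the $KB$ trees. For $u<1$, the claim is trivial. ∎

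### A.2 General Upper Bound (Theorem 1)

The *level* $j_t(a)$ is the smallest depth among the $B$ nodes that report for action $a$ in round $t$. It is $j_0-1$ if some report is $+\infty$. Equivalently, $j_t(a)+1$ is the smallest depth of a leaf of action $a$ that contains $x_t$.

**Step 1: plays and logged records fill the trees.**

**Lemma 4.** *Let $j\ge j_0-1$ and $\delta\ge2^{-j}$.*

*(a) At most $C\delta^\alpha n_j$ rounds have $x_t\in\Gamma_\delta$ and $j_t(a_t)\le j$.*

*(b) $\mathbb P(x_t\in\Gamma_\delta,\ \min_aj_t(a)\le j)\le C\delta^\alpha\min\{1,n_j/N\}$.*

*(c) Let $N>0$. There is an event $\mathcal E$, determined before round $1$ and of probability at least $1-C/T$, on which every depth-$i$ leaf in every online round has $F$-mass at most $4^{i+1}/N$, for all $i$.*

**Proof.** For $i\le j$, we have $\Gamma_\delta\subset\Gamma_{\delta2^{j-i}}$. By Assumption 3(3), the nodes of depth at most $j+1$ that meet $\Gamma_\delta$ therefore have total capacity at most $C\delta^\alpha n_j$. Each round in (a) stores a record in one of them. This proves (a).

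For (b), fix a tree. Let $U$ be the mass of the part of $\Gamma_\delta$ covered by its leaves of depth at most $j+1$. This mass never increases. Each logged record falls in that part and is stored in the tree with conditional probability at least $\kappa U$. Hence $N\,\mathbb EU\le C\delta^\alpha n_j$ from the end of the log onward. Also $U\le c_0\delta^\alpha$. Now sum over the trees.

For (c), call a depth-$i$ node $Q$ of positive mass *slow* if it is still a leaf $\lceil2\cdot4^i/(\kappa F(Q))\rceil$ logged records after its creation. By Chernoff's bound, this has conditional probability at most $e^{-4^i/4}$. Let $\mathcal E$ be the event that no node is slow. Then
$$\mathbb P(\mathcal E^c)\le C\sum_{i\ge j_0}2^{Di}e^{-4^i/4}\le C/T.$$
On $\mathcal E$, let $Q$ be a depth-$i$ leaf of positive mass at the end of the log. Adding the times that $Q$ and its ancestors spent as leaves gives
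$$I\le\sum_{k\le i}\frac{3\cdot4^k}{\kappa F(Q)}\le\frac{4^{i+1}}{\kappa F(Q)}.$$
Every later leaf is a subset of a leaf at the end of the log, and is at least as deep. ∎

**Step 2: the optimal action is not starved.** Put $\bar r=\max\{r,1\}$.

**Lemma 5.** *Let $T$ be sufficiently large, $j\ge j_0$, $n_j\vee N\le T$ and $\delta\ge2^{-j}$. Put $\ell_j=\log(T/(n_j\vee N))$. The expected number of rounds with $x_t\in\Gamma_\delta$ and $j_t(a_t^*)=j$ is at most*
$$C\delta^\alpha n_j\,\log^C(eT/n_j)\,\exp\{(1-1/\bar r)\ell_j+C\sqrt{\ell_j}\}.$$

**Proof.** Call these rounds *marked*. Let $h\ge1$ be the least integer with $e^{-c4^h}\le(n_j/T)^2$, where $c$ is the constant of Lemma 3. Then $4^h\le C\log(eT/n_j)$.

Call a node *coarse* if its depth lies in $[j,j+h)$. In a marked round, let $Z_t$ be the largest deficit among the coarse nodes that report for $a_t^*$. At least one of these nodes has depth exactly $j$. Both $Z_t$ and the event that $t$ is marked are determined by $\mathcal H_t$, the past together with $x_t$.

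Put $z_*=\lceil\sqrt{2\ell_j/\bar r}\,\rceil$. Then $z_*\le2\sqrt{\log T}$, so Lemmas 1 and 2 apply to every node for all $z\le z_*$.

*Moderate deficits.* Fix an integer $0\le z<z_*$ and a marked round with $Z_t\in[z,z+1)$. The trees resample independently. By Lemma 1(b), with conditional probability at least
$$p(z):=\exp\{-\bar rz^2/2-C(z+1)\},$$
every coarse node that reports for $a_t^*$ reports at least $\mu(x_t,a_t^*)+2B2^{-i}$, where $i$ is its depth.

Suppose this happens, and suppose also that $G_{t,j+h}\le2^h$. Then all reports from depth at least $j+h$ have error at most $2^{-j}$. So the score of $a_t^*$ is at least
$$\mu(x_t,a_t^*)+\frac{2B-(B-1)}B\,2^{-j}>\mu(x_t,a_t^*)+2^{-j}.$$
No action of level at least $j+h$ can match this score. Therefore, in such a round,
$$p(z)\le\mathbb P\big(j_t(a_t)<j+h\mid\mathcal H_t\big)+\mathbb P\big(G_{t,j+h}>2^h\mid\mathcal H_t\big).\tag{3}$$
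We sum (3) over these rounds and take expectations.

In the first term, $x_t$ lies in a coarse node $Q$ that meets $\Gamma_\delta$ and has $Z_Q\ge z$. Whether $Q$ meets $\Gamma_\delta$ is known at its creation. By Lemma 2 and Assumption 3(3), the expected number of such nodes is at most
$$C\delta^\alpha2^{D(j+h)}q(z).\tag{4}$$
Each play inside $Q$ of an action of level below $j+h$ stores a record in a node of depth at most $j+h$ that meets $Q$. By Assumption 3(2), there are at most $C2^{(D+2)h}4^j$ such plays. So the first term contributes at most $C\delta^\alpha2^{(2D+2)h}n_jq(z)$.

By Lemma 3, the second term contributes at most $C\delta^\alpha T(n_j/T)^2$. This is at most $C\delta^\alpha n_jq(z)$, because $q(z)\ge e^{-\ell_j}\ge n_j/T$.

Finally, for $z<z_*$,
$$q(z)/p(z)\le C\exp\{(1-1/\bar r)\ell_j+C\sqrt{\ell_j}\}.$$
Dividing by $p(z)$ and summing over $z<z_*$ gives the claimed bound for marked rounds with $Z_t<z_*$.

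*Large deficits.* If $Z_t\ge z_*$, then $x_t$ lies in a coarse node with deficit at least $z_*$.

Suppose first that $N\le n_j$. The mass $F(Q\cap\Gamma_\delta)$ is known when $Q$ is created, and nodes of equal depth in one tree are disjoint. By Lemma 2, the expected number of these rounds is at most
$$Ch\delta^\alpha Tq(z_*)=Ch\delta^\alpha n_je^{\ell_j}q(z_*).$$

Suppose next that $N>n_j$. In a marked round, $x_t$ also lies in a leaf of depth $j+1$. A coarse node meets at most $C$ such leaves, and on $\mathcal E$ their total mass is at most $C4^j/N$. By (4) with $z=z_*$, the expected number of these rounds is at most
$$C\delta^\alpha T\,\mathbb P(\mathcal E^c)+C\delta^\alpha2^{Dh}n_j\frac TNq(z_*)\le C\delta^\alpha+C\delta^\alpha2^{Dh}n_je^{\ell_j}q(z_*).$$

In both cases, the bound $q(z_*)\le C\exp\{-\ell_j/\bar r+C\sqrt{\ell_j}\}$ completes the proof. ∎

**Step 3: from counts to regret.** In a forced round, the played action has level $j_0-1$. By Lemma 4(a,b) with $\delta=1$, forced rounds cost at most $Cn_{j_0}T/(N+T)$. This is at most $CT(N+T)^{-\rho}$, since $n_{j_0}\le C\log^CT$ and $\rho<1$.

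In any other round, let $J_t=\min\{j_t(a_t),j_t(a_t^*)\}$, and let $\Delta_t$ be the regret of the round. The played action has the highest score, so $\Delta_t\le2^{1-J_t}G_{t,J_t}$.

Suppose $M_j$ satisfies
$$\mathbb E\,\#\{t:\ J_t=j,\ x_t\in\Gamma_\delta\}\le C\delta^\alpha M_j\qquad\text{for all }\delta\ge2^{-j}.$$
When $J_t=j$ and $\Delta_t>0$, let $k\ge0$ be the least integer with $\Delta_t\le2^{k-j}$. Then $x_t\in\Gamma_{2^{k-j}}$, and $G_{t,j}>2^{k-2}$ if $k\ge1$. By Lemma 3, the rounds with $J_t=j$ cost at most
$$C\sum_{k\ge0}2^{(k-j)(1+\alpha)}\min\{M_j,\,Te^{-c4^k}\}\le Cn_j^{-\rho}M_j\log^C(e+T/M_j).\tag{5}$$

**Step 4: summing over depths.** By Lemma 4(b), we may always take $M_j=T\min\{1,n_j/N\}$. If $N\ge T$, then (5) sums to at most $CTN^{-\rho}$, because $n_j$ grows geometrically and $0<\rho<1$.

Now let $N<T$. We may assume that $T$ is large, since $R(T)\le T$. Depths with $n_j>T$ contribute at most $CT^{1-\rho}$, using $M_j=T$. At the other depths, take $M_j$ from Lemmas 4(a) and 5.

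A depth with $N<n_j\le T$ contributes at most
$$CT^{1-\rho}\exp\{(\rho-1/\bar r)\ell_j+C\sqrt{\ell_j}\}.\tag{6}$$
For these depths, the values $\ell_j$ form an arithmetic progression in $[0,\ell]$.

Depths with $n_j\le N$, if there are any, have $\ell_j=\ell$. Moreover,
$$\sum_{j:\,n_j\le N}n_j^{1-\rho}\log^C(eT/n_j)\le CN^{1-\rho}(1+\ell)^C.$$
Together they contribute at most one more term of the form (6), with $\ell_j=\ell$.

If $r<1/\rho$, then $\rho<1/\bar r$, and the terms (6) sum to at most $CT^{1-\rho}$. If $r\ge1/\rho$, then $\bar r=r$. There are $O(1+\ell)$ terms, and each is at most the value of (6) at $\ell$. This proves Theorem 1. ∎

### A.3 Lower Bounds (Theorems 2 and 3)

The upper bounds in both theorems follow from Theorem 1. We prove the lower bounds together, writing $d=\alpha=0$ for Theorem 2. Here $D=d$.

For $d\ge1$ and a depth $j$, put $\theta=2^{-\lfloor\alpha j\rfloor}$. The *slab* $\{x:x^{(1)}<\theta\}$, defined by the first coordinate, is a union of $\theta2^{dj}$ dyadic cubes of side $2^{-j}$. For a cube $Q$, let $\varphi_Q(x)$ be the distance from $x$ to $\mathbb R^d\setminus Q$.

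**Proof of part (i).** Take a log of $I=\lceil2N\rceil$ records with uniformly random actions. Let $j$ be least with $n_j\ge I+T$. For signs $\omega_Q$ indexed by the cubes in the slab, set
$$\mu(x,2)=\tfrac12,\qquad\mu(x,1)=\tfrac12+\tfrac18\sum_Q\omega_Q\varphi_Q(x)+\tfrac18(x^{(1)}-\theta)_+ .$$
These instances belong to the class, since
$$F(\Gamma_\delta)\le\theta\min\{1,C2^j\delta\}+\min\{1,8\delta\}\le c_1\delta^\alpha.$$

Flipping one sign changes the law of all the data by a Kullback–Leibler divergence of at most $C(I+T)2^{-dj}4^{-j}\le C$. Given $x_t\in Q$, the action $a_t$ is a test of $\omega_Q$. By the Bretagnolle–Huber inequality, its two error probabilities sum to at least $e^{-C}/2$. Averaging over the signs, every round has regret at least $c\theta2^{-j}\ge c(N+T)^{-\rho}$.

For $d=0$, use $\mu(\cdot,1)=\frac12\pm2^{-j}/8$ in the same argument. ∎

**Proof of part (ii).** If $\ell$ is bounded, the claim follows from part (i). So let $\ell$ be large, which makes $T$ large and $N<T$. Below, $o(1)$ refers to $\ell\to\infty$.

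**Step 1: the instance.** Let $j\ge j_0$ be least with $n_j\ge N$, and put $m=4^j$ and $\ell'=\log(T/n_j)$. Then
$$\ell-C\log\ell\le\ell'\le\ell.\tag{7}$$
Indeed, $n_j\le CN$ if $j>j_0$, and $N\le n_j\le C\log^CT$ if $j=j_0$.

If $N=0$, the log is empty. Otherwise it has $I=4n_j$ records with uniformly random actions, so Assumption 1 holds with $\kappa=N/I$.

Let $d\ge1$. In each depth-$j$ cube $Q$ of the slab, choose two different children $Q'$ and $Q''$. The average of $\varphi_{Q'}$ over $Q$ equals $16\lambda2^{-j}$ for a constant $\lambda=\lambda(d)>0$. Set
$$\mu(x,2)=\tfrac12-\tfrac18\sum_Q\varphi_{Q'}(x),\qquad\mu(x,1)=\mu(x,2)+\lambda2^{-j}+\tfrac18(x^{(1)}-\theta)_+ .$$
The set $\Gamma_\delta$ is empty for $\delta<\lambda2^{-j}$. For larger $\delta$, its mass is at most $\theta+\min\{1,8\delta\}\le c_1\delta^\alpha$. So the instance belongs to the class.

On $Q''$, action 2 has mean $\frac12$ and action 1 is better by $\lambda2^{-j}$. However, the average of $\mu(\cdot,1)$ over $Q$ is only $p=\frac12-\lambda2^{-j}$. Put $\xi=\lambda/4$.

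For $d=0$, let $Q$ and $Q''$ be the nodes of depths $j$ and $j+1$. Take $\mu(\cdot,2)=\frac12$, $\mu(\cdot,1)=p=\frac12+2^{-j}$ and $\xi=1$.

In both cases, all $B$ trees of an action hold the same records. Fix one $Q$, and define $z>0$ by $rz^2/2=\ell'+\log\ell'$. Since $r>1$, we have $z\le2m^{1/6}$.

**Step 2: an unlucky node.** Given the past, whether a logged or forced record enters action 1's node $Q$ depends on its context only through membership in $Q$. We may therefore draw a *tape* of $m$ independent context–outcome pairs in advance, with contexts uniform on $Q$, and substitute them for those records. This does not change the law of the process. The outcomes on the tape are i.i.d. Bernoulli$(p)$.

Let $\mathcal U$ be the event that their mean satisfies
$$\bar y\le\tfrac12-(z/2+2\xi)2^{-j}=p-\frac{u}{2\sqrt m}.$$
Here $u=z-\lambda$ for $d\ge1$, and $u=z+6$ for $d=0$.

Consider the integers $k$ with $2(mp-k)/\sqrt m\in[u,u+2/u]$. There are at least $c\sqrt m/u$ of them. By Stirling's formula, each has binomial probability at least $cm^{-1/2}e^{-m\,\mathrm{kl}(k/m,\,p)}$. Both $k/m$ and $p$ are within $O(u/\sqrt m)$ of $\frac12$, so
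$$m\,\mathrm{kl}(k/m,p)\le\tfrac12(u+2/u)^2\big(1+O(u^2/m)\big)=u^2/2+O(1).$$
Hence $\mathbb P(\mathcal U)\ge ce^{-u^2/2}/u$, which gives
$$\mathbb P(\mathcal U)\ge\begin{cases}\exp\{-\ell'/r+c\sqrt{\ell'}\},&d\ge1,\\ \exp\{-\ell'/r-C\sqrt{\ell'}\},&d=0.\end{cases}\tag{8}$$

From now on, condition on a tape in $\mathcal U$. All other contexts and outcomes keep their conditional laws. In particular, the proof of Lemma 3 still applies to action 2.

**Step 3: the state after the log.** Suppose the log is nonempty. For either action, the number of records needed to fill $Q$ and its ancestors is a sum of independent geometric variables. Its mean is $\sum_{i=j_0}^j2n_i\le8n_j/3$, and its variance is $O(n_j^2/m)$. The number of logged records in action 1's node $Q''$ is dominated by a binomial variable of mean at most $2m$.

By Chebyshev's inequality, with probability $1-o(1)$ the following hold at the end of the log:

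- both actions' nodes $Q$ are full;
- action 1's node $Q''$, whose capacity is $4m$, holds at most $3m$ records.

We count rounds only on this event. If the log is empty, then $j=j_0$. The first $2m$ rounds in $Q$ are then forced and lead to the same state.

**Step 4: the forest does not recover.** Call a round *live* if $x_t\in Q''$, both actions' nodes $Q$ are full, and action 1's node $Q''$ is not. In a live round, the score of action 1 is an average of $B$ resampled values of the tape. The expected number of live rounds is at most $T2^{-dj}=me^{\ell'}$. We show that action 1 is played in few of them.

Choose $h$ such that $4^h$ is within a factor $4$ of $C_1\ell'$, where $C_1$ is a large constant. Then $2^h=O(z)$.

First consider live rounds in which action 2 has level at least $j+h$. If action 1 is played, then either its score is at least $\frac12-\xi2^{-j}$, or the score of action 2 is below that value. By Lemmas 1(c) and 3, the expected number of such plays is at most
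$$Cme^{\ell'}\big(e^{-rz^2/2}+e^{-c\xi^24^h}\big)=o(m).$$

In the other live rounds, action 2 reports from a node inside $Q$ of depth in $[j,j+h)$. There are at most $h2^{dh}$ such nodes. Call one *good* if its sample mean is at least $\frac12-(z/8)2^{-j}$. By Azuma's inequality, all the full ones are good, except with probability $Ch2^{dh}e^{-cz^2}=o(1)$.

When action 2 reports from a good node, action 1 can win only if some report differs from its node's sample mean by more than $(z/8)2^{-j}$. By Lemma 1(a), this has conditional probability at most $\pi:=Ce^{-cz^2}\le\frac12$. So in these rounds,
$$\mathbb P(a_t=1\mid\mathcal H_t)\le2\pi\,\mathbb P(a_t=2\mid\mathcal H_t).$$
Each play of action 2 in such a round stores a record inside $Q$ at depth at most $j+h$. There are at most $C2^{(d+2)h}m$ such plays. The expected number of plays of action 1 in these rounds is thus at most $C\pi2^{(d+2)h}m=o(m)$.

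By Markov's inequality, with probability $1-o(1)$ action 1 is played in fewer than $m$ live rounds. Its node $Q''$ then never fills, so every unforced round in $Q''$ is live.

The number of online contexts in $Q$ is binomial with mean $me^{\ell'}$, and at most $2m$ of those rounds are forced. Each of the others falls in $Q''$ with probability $2^{-d}$. So with probability $1-o(1)$, the inferior action 2 is played in $Q''$ at least $cme^{\ell'}=cT2^{-dj}$ times.

**Step 5: summing over cubes.** Each of these plays costs at least $c2^{-j}$. There are $\theta2^{dj}$ cubes in the slab, where we read $\theta=1$ if $d=0$. Removing the conditioning and summing gives
$$R(T)\ge c\,\theta\,2^{-j}\,T\,\mathbb P(\mathcal U)\ge c\,T^{1-\rho}e^{\rho\ell'}\,\mathbb P(\mathcal U).$$
Now substitute (8). By (7), replacing $\ell'$ with $\ell$ costs a factor $\ell^{O(1)}$, which is absorbed in the $\sqrt\ell$ term of the exponent. ∎

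### A.4 Every Box Rule (Corollary 1)

The upper bound is Theorem 1 with $D=d$ and $\alpha=N=0$. Theorem 3(i) gives the lower bound $cT^{1-1/(d+2)}$.

For $r>d+2$, let $F$ be a point mass and let the means be constant. Whatever the cuts, the nodes containing that point form the same chain of batches in every tree of an action. The algorithm then behaves exactly as in Section 4, and Theorem 2(ii) gives regret at least $T^{1-1/r-o(1)}$. ∎
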